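# Uniform rates without a logarithmic factor for panel count data with time-varying coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a time-varying coefficient in the panel count mean model, Wang & Yu (2019) gave the strong uniform rate $\{\log n/(nh)\}^{1/2}+h$, where $h$ is the bandwidth. The usual benchmark for a coefficient of smoothness $s$ is $(\log n/n)^{s/(2s+1)}$. We show that both can be improved when two visits of a subject can fall arbitrarily close together, as independently drawn visit times do. For $s>1$, a kernel estimator based on increments between visits has strong uniform rate $(nh)^{-1/2}+h^s$. With a data-driven bandwidth it attains $n^{-s/(2s+1)}$, with no logarithmic factor. At a fixed time it is asymptotically normal at rate $\{nh\log(1/h)\}^{1/2}$. The optimized rates are minimax, and we find the exact minimax constant for the supremum norm. The counts need not be Poisson, and the baseline mean needs only one continuous derivative.

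## 1. Introduction

In a panel count study, a recurrent event process $N$ is inspected at a few visits, and only the cumulative number of events at each visit is recorded. Covariate effects often change during follow-up. This leads to the mean model $E\{N(t)\mid Z\}=\mu_0(t)\exp\{\beta(t)Z\}$, in which both functions are unknown.

For constant coefficients, Wellner & Zhang (2007) developed likelihood theory, obtaining rates under the assumption that successive visits are a fixed distance apart. Spline methods for varying coefficients were studied by He et al. (2017), Zhao et al. (2018) and Guo et al. (2023). Wang & Yu (2019) took a kernel approach. Their Theorem 1 gives the almost sure uniform rate $\{\log n/(nh)\}^{1/2}+h$, which is at best $(\log n/n)^{1/3}$. Their Theorem 2 gives asymptotic normality at rate $(nh)^{1/2}$.

Smaller bias terms are available from the theory of local likelihood and of sparse longitudinal data (Claeskens & Van Keilegom, 2003; Li & Hsing, 2010; Zhang & Wang, 2016). The stochastic term there is still $\{\log n/(nh)\}^{1/2}$. It leads to the rate $(\log n/n)^{s/(2s+1)}$, which is optimal in ordinary regression (Stone, 1982). We know of no faster uniform rate for the panel count model.

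In this paper we remove the logarithm. The reason this is possible is that an increment over a short gap $r$ has variance of order $r$, and so carries information of order $1/r$. Integrating over gaps longer than $h$ multiplies the information by $\log(1/h)$. That factor cancels the cost of taking a supremum over $1/h$ windows. We construct an estimator that realizes this gain and prove matching lower bounds, including the constant for the supremum norm. We also show that the logarithm cannot be removed when visits are separated.

Several ideas are borrowed. A logarithmic gain from close inspection times is known for pointwise estimation under interval censoring, at rate $(n\log n)^{-1/3}$ (Groeneboom & Wellner, 1992; Birgé, 1999; Groeneboom & Ketelaars, 2011). Birgé's weighted combination of pairs of bins is the closest precursor of our construction. Wang (2003) used pilot residuals at other visits of the same subject, and Fan & Zhang (2000) smoothed raw coefficient estimates. Our bandwidth rule is that of Lepski (1991). The link between supremum-norm constants and optimal recovery is due to Korostelev (1993) and Donoho (1994).

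The model and estimator are given in §2, the results in §3, and a discussion in §4. Appendix 1 contains the lemmas and Appendix 2 the proofs of the theorems.

## 2. The mean function model and local estimation from pairs of visits

### 2.1. The conditional mean model

Let $N$ be a counting process on $[0,\tau]$ with $N(0)=0$, and let $T=[\tau_0,\tau]$ with $0<\tau_0<\tau$. For a covariate $Z\in\mathbb R^d$, write $X=(1,Z^{\top})^{\top}$ and $x=(1,z^{\top})^{\top}$. The model is
$$
m(t,z)=E\{N(t)\mid Z=z\}=\exp\{\theta(t)^{\top}x\},\qquad t\in T. \tag{1}
$$
The target is $\beta(t)=a^{\top}\theta(t)$ for a fixed $a\ne0$. The model of Wang & Yu has $d=1$, $\theta=(\log\mu_0,\beta)^{\top}$ and $a=(0,1)^{\top}$. Taking $a=(1,0,\ldots,0)^{\top}$ gives the logarithm of the baseline mean.

Let $\mathcal V\subset T$ be the finite set of uncensored visit times. For $n$ independent and identically distributed subjects we observe $Z_i$, $\mathcal V_i$ and $\{N_i(u):u\in\mathcal V_i\}$. Let $f_j(\cdot\mid z)$ be the $j$th factorial moment density of $\mathcal V$. Thus the sum of a function $F$ over ordered $j$-tuples of distinct visits has conditional expectation $\int Ff_j$.

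Wang & Yu require a positive probability of a visit at every $t$. This must be read as an intensity, because a finite random set can contain only countably many points with positive probability. With continuous visit times there are no ties, and the risk sets in their partial likelihood are singletons. We therefore pool visits in narrow bins.

### 2.2. Local kernel estimation based on increments

For a bandwidth $h$, put $\ell=\log(1/h)$. Divide $T$ into $\lceil(\tau-\tau_0)(nh)^{1/2}\ell\rceil$ equal bins $B_k$, with midpoints $u_k$ and length
$$
b\sim (nh)^{-1/2}\ell^{-1}.
$$

*Step 1.* Let $\tilde\theta_k$ maximize
$$
\sum_i\sum_{u\in\mathcal V_i\cap B_k}\{N_i(u)\vartheta^{\top}X_i-\exp(\vartheta^{\top}X_i)\}
$$
over $\vartheta$. For $u\in B_k$, set $\tilde e_i(u)=N_i(u)-\exp(\tilde\theta_k^{\top}X_i)$. Let $k'=k+\lceil h^{1/4}/b\rceil$ if that bin exists, and $k'=k-\lceil h^{1/4}/b\rceil$ otherwise. Define
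$$
\hat\eta_k=\frac{\tilde\theta_{k'}-\tilde\theta_k}{u_{k'}-u_k},\qquad \hat w_k(z)=\frac1{\hat\eta_k^{\top}x}.
$$

*Step 2.* For a function $F_i(u,v)$ of a subject and two visits, write
$$
\mathbb P_kF=\frac1{nb\ell}\sum_{i=1}^n\ \sum_{u\in\mathcal V_i\cap B_k}\ \sum_{v\in\mathcal V_i:\,|u-v|\ge h}\frac{F_i(u,v)}{|u-v|}.
$$
Update the pilot by
$$
\hat J_k=\mathbb P_k\{\hat w_k(Z)\exp(\tilde\theta_k^{\top}X)XX^{\top}\},\qquad
\check\theta_k=\tilde\theta_k+\hat J_k^{-1}\mathbb P_k[\hat w_k(Z)X\{\tilde e(u)-\tilde e(v)\}]. \tag{2}
$$
For $u\in B_k$, put $\check\beta(u)=a^{\top}\check\theta_k$ and $\hat\sigma^2(u)=a^{\top}\hat J_k^{-1}a$.

*Step 3.* For a degree $p\ge1$ and a kernel $K$, let $\hat{\boldsymbol\beta}(t)=(\hat\beta_0(t),\ldots,\hat\beta_p(t))^{\top}$ minimize
$$
\int_T\Big\{\check\beta(u)-\sum_{j=0}^p\beta_j(u-t)^j\Big\}^2K\{(u-t)/h\}\,du .
$$
The estimator of $\beta(t)$ is $\hat\beta(t)=\hat\beta_0(t)$.

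The proofs show that these quantities exist, with every $\hat J_k$ positive definite, outside an event of probability $O(n^{-A})$ for every $A$. On that event they may be defined arbitrarily.

## 3. Asymptotic properties

### 3.1. Strong uniform rate and asymptotic normality

Let $\lambda(t,z)=\partial m(t,z)/\partial t$. Let $\varpi$ be a bounded nondecreasing function with $\varpi(0+)=0$. We use the following conditions.

**Condition 1.** The covariate lies in a compact set $\mathcal Z$, and $E(XX^{\top})$ is positive definite. Given $Z$, the process $N$ and the set $\mathcal V$ are independent.

**Condition 2.** The function $\theta$ is continuously differentiable on $T$, and $\lambda>0$ on $T\times\mathcal Z$.

**Condition 3.** For some $c_0,C_0>0$, $E[\exp\{c_0N(\tau)\}\mid Z]\le C_0$. For $u<v$ in $T$, the increment $D=N(v)-N(u)$ satisfies $E\{D(D-1)\mid Z\}\le(v-u)\varpi(v-u)$.

**Condition 4.** There are at most $k_0$ visits per subject, and $f_1,f_2,f_3$ exist and are bounded. For a function $g$ bounded away from zero, $|f_2(u,v\mid z)-g(u,z)|\le\varpi(|u-v|)$.

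**Condition 5.** The kernel $K$ is a symmetric Lipschitz density on $\mathbb R$ that vanishes outside $[-1,1]$.

Condition 3 says that multiple events in a short interval are rare. It allows Poisson processes and gamma frailty mixtures of them. Condition 4 expresses non-separation. It holds when a bounded number of visits are drawn independently from a positive continuous density, provided the conditional probability of at least two visits is bounded away from zero. Two visits per subject are enough.

Since $f_2$ is symmetric, $g$ is continuous in $t$, uniformly in $z$. Hence
$$
J(t)=2E\Big\{g(t,Z)\frac{m^2(t,Z)}{\lambda(t,Z)}XX^{\top}\Big\}
$$
is continuous and positive definite. Put $\sigma^2(t)=a^{\top}J^{-1}(t)a$.

For $s>1$ and $q=\lceil s\rceil-1$, let
$$
[\phi]_s=\sup_{u\ne v}\frac{|\phi^{(q)}(u)-\phi^{(q)}(v)|}{|u-v|^{s-q}},
$$
the supremum being over the domain of $\phi$. With $R(u)=(1,u,\ldots,u^p)^{\top}$, define
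$$
\Omega_1=\int RR^{\top}K,\qquad \Omega_2=\int RR^{\top}K^2,\qquad \Gamma=\int u^{p+1}R(u)K(u)\,du .
$$
Let $H=\mathrm{diag}(1,h,\ldots,h^p)$, and let $\nu_0$ be the first diagonal entry of $\Omega_1^{-1}\Omega_2\Omega_1^{-1}$. Throughout, $T_0$ is a nondegenerate compact interval in the interior of $T$. The bandwidth satisfies
$$
n^{-1/3}\log^3n\le h\le n^{-\epsilon_0} \tag{3}
$$
for some fixed $\epsilon_0>0$.

**Theorem 1.** *Assume Conditions 1–5 and (3). Suppose that $[\beta]_s<\infty$ for some $1<s\le p+1$. Then, for $j=0,\ldots,q$, almost surely*
$$
\sup_{t\in T}|\hat\beta_j(t)-\beta^{(j)}(t)/j!|=O\big[h^{-j}\{(nh)^{-1/2}+h^s\}\big]. \tag{4}
$$
*If also $nh^{2s+1}\to0$, then in probability*
$$
(nh)^{1/2}\sup_{t\in T_0}\frac{|\hat\beta(t)-\beta(t)|}{\sigma(t)}\to(2\nu_0)^{1/2}. \tag{5}
$$

The choice $h\asymp n^{-1/(2s+1)}$ gives the uniform rate $n^{-s/(2s+1)}$, up to the boundary. For local linear fitting of a coefficient with two continuous derivatives this is $n^{-2/5}$. It compares with $(\log n/n)^{1/3}$ from Theorem 1 of Wang & Yu and with the benchmark $(\log n/n)^{2/5}$. Only the target $\beta$ needs smoothness beyond Condition 2.

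**Theorem 2.** *Under the assumptions for (4), for each $t\in T_0$,*
$$
\hat\beta(t)-\beta(t)=O_p\{(nh\ell)^{-1/2}+h^s\}.
$$
*If $\beta$ has $p+1$ continuous derivatives and $nh^{2p+3}\ell$ is bounded, then in distribution*
$$
(nh\ell)^{1/2}\Big[H\{\hat{\boldsymbol\beta}(t)-\boldsymbol\beta^*(t)\}-\Omega_1^{-1}\Gamma\,\frac{h^{p+1}\beta^{(p+1)}(t)}{(p+1)!}\Big]\to N\{0,\sigma^2(t)\Omega_1^{-1}\Omega_2\Omega_1^{-1}\},
$$
*where $\boldsymbol\beta^*(t)=(\beta(t),\beta'(t),\ldots,\beta^{(p)}(t)/p!)^{\top}$.*

The optimized pointwise rate is thus $(n\log n)^{-s/(2s+1)}$. The limiting variance depends on $N$ only through its mean, so overdispersion has no first-order effect.

### 3.2. Estimation of the variance and choice of bandwidth

By (A3) and (A5) below, $\hat\sigma$ converges to $\sigma$ uniformly on $T_0$, almost surely. Under the assumptions for (5), the band
$$
\hat\beta(t)\pm c\,\hat\sigma(t)\{2\nu_0/(nh)\}^{1/2}
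$$
therefore covers $\beta$ on $T_0$ with probability tending to one if $c>1$, and to zero if $c<1$.

To select $h$, we show it as a subscript. Step 3 has the form $\hat\beta_h(t)=h^{-1}\int_T\psi_t(u)\check\beta(u)\,du$ for a known function $\psi_t$. Put
$$
\nu_h=\sup_{t\in T}h^{-1}\int_T\psi_t^2,\qquad
\Lambda(h)=4\sup_{t\in T}\hat\sigma_h(t)\Big(\frac{\nu_h\log n}{nh\ell}\Big)^{1/2}.
$$
Let $\mathcal H$ consist of the powers of $1/2$ satisfying (3) with $\epsilon_0=1/(2p+4)$. Let $\hat h$ be the largest $h\in\mathcal H$ such that
$$
\sup_T|\hat\beta_h-\hat\beta_{h'}|\le2\{\Lambda(h)+\Lambda(h')\}\quad\text{for all }h'\in\mathcal H\text{ with }h'\le h .
$$

**Corollary 1.** *Assume Conditions 1–5. If $[\beta]_s<\infty$ for some unknown $s\in(1,p+1]$, then almost surely*
$$
\sup_T|\hat\beta_{\hat h}-\beta|=O(n^{-s/(2s+1)}).
$$

### 3.3. Minimax optimality

Fix $s>1$, $L>0$, the law of $(Z,\mathcal V)$, and a function $\theta^0$ satisfying Condition 2. Consider the neighbourhood
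$$
\Theta_n=\{\theta:\ \|\theta-\theta^0\|_{C^1(T)}\le1/\log n,\ [a^{\top}(\theta-\theta^0)]_s\le L\}.
$$

Fix also a conditional law of $N(\tau)$ given $Z$, with mean $\exp\{\theta^0(\tau)^{\top}X\}$ and the exponential moment in Condition 3. For $\theta\in\Theta_n$ with $\theta(\tau)=\theta^0(\tau)$, extend $m$ linearly to $[0,\tau_0]$ with $m(0,z)=0$. Let $P_\theta$ be the law under which, given $Z$ and $N(\tau)$, the event times are independent with distribution function $m(\cdot,Z)/m(\tau,Z)$. These laws satisfy (1) and Condition 3. Depending on the law of $N(\tau)$, they give Poisson, mixed Poisson or bounded processes.

Let $\mathcal P_n$ be any family of laws that contains these $P_\theta$, has the fixed law of $(Z,\mathcal V)$, has $\theta\in\Theta_n$, and satisfies Conditions 1 and 3 with common constants and a common $\varpi$. Define
$$
\mathcal A_s=\sup\{\phi(0):\ \|\phi\|_{L^2(\mathbb R)}\le1,\ [\phi]_s\le1\},\qquad
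\rho_n=\mathcal A_sL^{1/(2s+1)}\Big(\frac{2\sigma_*^2}{n}\Big)^{s/(2s+1)},
$$
where $\sigma_*=\max_{T_0}\sigma$ is evaluated at $\theta^0$. Infima below are over all estimators.

**Theorem 3.** *Under Condition 4,*
$$
\lim_{n\to\infty}\inf_{\bar\beta}\sup_{\mathcal P_n}\mathrm{pr}\Big(\sup_{T_0}|\bar\beta-\beta|>c\rho_n\Big)=
\begin{cases}1,&0<c<1,\\0,&c>1.\end{cases} \tag{6}
$$
*Moreover, for each $t\in T_0$ there is $c>0$ such that*
$$
\liminf_{n\to\infty}\inf_{\bar\beta}\sup_{\mathcal P_n}\mathrm{pr}\{|\bar\beta(t)-\beta(t)|\ge c(n\log n)^{-s/(2s+1)}\}\ge1/4. \tag{7}
$$
*Suppose, in place of Condition 4, that $f_1$ is bounded and the visits of each subject are at least a fixed positive distance apart. Then, for some $c>0$,*
$$
\liminf_{n\to\infty}\inf_{\bar\beta}\sup_{\mathcal P_n}\mathrm{pr}\Big\{\sup_{T_0}|\bar\beta-\beta|\ge c(\log n/n)^{s/(2s+1)}\Big\}\ge1/2. \tag{8}
$$

The upper bound in (6) is attained by smoothing the same raw estimates $\check\beta$ with a nearly optimal recovery kernel. That smoother uses $s$, $L$ and the centre $\theta^0$. The estimator in Corollary 1 uses none of them.

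## 4. Discussion

Close pairs of visits change the minimax rate for a time-varying coefficient, even with only two visits per subject. Our assumptions and those of Wang & Yu are not nested. We allow unbounded, non-Poisson counts. We require bounded covariates, a continuous positive event rate and non-separated visits. By (8), a condition excluding separated visits is necessary.

The results are asymptotic, and no numerical study is included. Some neglected variance terms are smaller than the leading term only by a factor $1/\ell$, so the limiting constants may be approached slowly. We have not shown that the constant in (6), as opposed to the rate, can be attained adaptively.

## Appendix 1. Notation and lemmas

Constants $c$ and $C$ may change from line to line. We write $Y=O_*(r)$ if, for every $A>0$, there is $C$ such that $\mathrm{pr}(\|Y\|>Cr)\le n^{-A}$ for all large $n$. Such bounds, when uniform, survive maxima over polynomially many indices. They hold almost surely by the Borel–Cantelli lemma.

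All bounds below are uniform over bins and over $h$ satisfying (3). They use $\theta$ only through bounds on $\theta$, $\theta'$ and $1/\lambda$, and through the modulus of continuity of $\theta'$. They therefore also hold along any sequence of laws from $\mathcal P_n$, with $J$ and $\sigma$ evaluated at $\theta^0$.

Put $\delta=\{\ell/(nb)\}^{1/2}$, so that $\delta^2\asymp\ell^2(h/n)^{1/2}$. By (3), $\ell\asymp\log n$ and $nh^3\ge\ell^9$. It follows that
$$
b=o(\delta),\quad \delta=o(h),\quad \ell\delta^2h^{-1/2}=o(b),\quad \frac{\ell}{nh^2}=o(b),\quad \frac{nb^2}{\log^2n}\to\infty. \tag{A1}
$$

Write $e_i(u)=N_i(u)-m(u,Z_i)$, $\theta_k=\theta(u_k)$ and $m_k(z)=m(u_k,z)$. Conditions 2 and 3 give
$$
\mathrm{var}\{e(u)-e(v)\mid Z\}\le C|u-v|,\qquad
\frac{\mathrm{var}\{e(u)-e(v)\mid Z\}}{|u-v|}-\lambda(u,Z)\to0, \tag{A2}
$$
the convergence being uniform as $|u-v|\to0$.

Let $\eta_k=(\theta_{k'}-\theta_k)/(u_{k'}-u_k)$ and $w_k(z)=1/(\eta_k^{\top}x)$. Since $\eta_k$ is a local average of $\theta'$, we have $\eta_k^{\top}x\ge c$ and $w_k(z)=m_k(z)/\lambda(u_k,z)+o(1)$. Define
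$$
J_k=E\,\mathbb P_k(w_km_kXX^{\top}),\qquad
\kappa(u)=\frac1{2\ell}\int_{v\in T:\,|u-v|\ge h}\frac{dv}{|u-v|}.
$$
Then $1/2-o(1)\le\kappa\le1+o(1)$ on $T$, and $\kappa\to1$ uniformly on $T_0$. Also, $\kappa$ has Lipschitz constant at most $1/(h\ell)$.

Any bounded function $\epsilon(r)$ with $\epsilon(0+)=0$ satisfies $\int_h^\tau\epsilon(r)r^{-1}dr=o(\ell)$. We use this fact repeatedly. With Condition 4 it gives
$$
J_k=\kappa(u)J(u)+o(1),\qquad u\in B_k. \tag{A3}
$$
In particular, $J_k^{-1}$ is bounded.

**Lemma 1.** *Let $Y_1,\ldots,Y_n$ be independent, with $|Y_i|\le D(1+N_i)$, where $N_i\ge0$ and $E\exp(c_0N_i)\le C_0$. Let $\bar Y$ be their mean. For each $A>0$ there is $C$ such that, for $0<y\le A\log n$,*
$$
\mathrm{pr}\big\{|\bar Y-E\bar Y|>(2y\,\mathrm{var}\,\bar Y)^{1/2}+CDn^{-1}\log^2n\big\}\le2e^{-y}+n^{-A}.
$$

*Proof.* Replace $Y_i-EY_i$ by zero when its modulus exceeds $C'D\log n$. For large $C'$, the probability of any replacement is at most $n^{-A}$, and each mean changes by at most $D/n$. The variances do not increase. Bernstein's inequality for the truncated variables gives the result. ∎

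**Lemma 2.** *Put $\xi_k=J_k^{-1}\mathbb P_k[w_kX\{e(u)-e(v)\}]$. Under Conditions 1–4 and (3),*
$$
\check\theta_k-\theta_k=\xi_k+\zeta_k+O_*(b),
$$
*where $\xi_k=O_*(\delta)$ and $\zeta_k=O_*\{(nh\ell)^{-1/2}\}$. Let $\mathcal D=(Z_i,\mathcal V_i)_{i\le n}$. On a $\mathcal D$-measurable event of probability tending to one, $\max_kE(\|\zeta_k\|^2\mid\mathcal D)\le Cb^2$.*

*Proof. The pilot.* Condition 4 implies $f_1(u\mid z)\ge k_0^{-1}\int f_2(u,v\mid z)\,dv\ge c$ almost everywhere. Hence
$$
G_k=b^{-1}\int_{B_k}E\{f_1(u\mid Z)m_k(Z)XX^{\top}\}\,du
$$
has eigenvalues bounded away from zero and infinity. Put
$$
S_k=(nb)^{-1}\sum_i\sum_{u\in\mathcal V_i\cap B_k}X_ie_i(u).
$$
Lemma 1, with $D=C/b$ and variance at most $C/(nb)$, gives $S_k=O_*(\delta)$. It also shows that $B_k$ contains $O_*(nb)$ visits.

Divide the criterion in Step 1 by $nb$. Its gradient at $\theta_k$ is $S_k+O_*(b)$. By Lemma 1, its Hessian there is $-G_k+O_*(\delta)$. Its third derivatives on the unit ball around $\theta_k$ are $O_*(1)$. By concavity it has a unique maximizer, and $\Delta_k=\tilde\theta_k-\theta_k$ is $O_*(\delta)$. Expanding the score equation and using $\delta^2=o(b)$ gives
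$$
\Delta_k=G_k^{-1}S_k+O_*(b).
$$
Consequently $\hat\eta_k-\eta_k=O_*(\delta h^{-1/4})$. Uniformly in $i$, $z$ and $v\in B_j$,
$$
\begin{aligned}
\tilde e_i(v)&=e_i(v)-m_j(Z_i)X_i^{\top}\Delta_j+O_*(b),\\
\hat w_k(z)&=w_k(z)-w_k^2(z)x^{\top}(\hat\eta_k-\eta_k)+O_*(\delta^2h^{-1/2}).
\end{aligned} \tag{A4}
$$

*Averages over pairs.* Let $F(z)$ be bounded and nonrandom. Each subject has at most $k_0^2$ pairs of visits. The Cauchy–Schwarz inequality, boundedness of $f_2$ and (A2) therefore give
$$
\mathrm{var}(\mathbb P_kF)\le\frac C{nb\ell^2h},\qquad
\mathrm{var}\big(\mathbb P_k[F\{e(u)-e(v)\}]\big)\le\frac C{nb\ell}.
$$
The second average has mean zero. Apply Lemma 1 with $D=C/(b\ell h)$, for which $Dn^{-1}\log^2n\asymp\delta^2/h=o(\delta)$. We obtain
$$
\mathbb P_kF-E\mathbb P_kF=O_*(\delta h^{-1/2}),\qquad \mathbb P_k[F\{e(u)-e(v)\}]=O_*(\delta).
$$
In particular $\mathbb P_k1=O_*(1)$ and $\xi_k=O_*(\delta)$. With the bounds on $\Delta_k$ and $\hat w_k$, we also get
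$$
\hat J_k=J_k+O_*(\delta h^{-1/2}). \tag{A5}
$$

*The update.* By (A4), the average multiplying $\hat J_k^{-1}$ in (2) equals
$$
\mathbb P_k[\hat w_kX\{e(u)-e(v)\}]-\mathbb P_k(\hat w_km_kXX^{\top})\Delta_k+\sum_j\mathbb P_k\{\hat w_km_jXX^{\top}1(v\in B_j)\}\Delta_j+O_*(b).
$$
In the first term, insert the expansion of $\hat w_k$ and take $\hat\eta_k-\eta_k$ outside the average. Since $\max_iN_i(\tau)=O_*(\ell)$, this term is
$$
J_k\xi_k+O_*(\delta^2h^{-1/4}+\ell\delta^2h^{-1/2}).
$$
The second term is $-J_k\Delta_k+O_*(\delta^2h^{-1/2})$.

For the third, put $J_{kj}=\mathbb P_k\{w_km_jXX^{\top}1(v\in B_j)\}$. Since $\sum_j\|J_{kj}\|\le C\,\mathbb P_k1$, the third term is
$$
\sum_jJ_{kj}G_j^{-1}S_j+O_*(b+\delta^2h^{-1/4}).
$$
All three terms are $O_*(\delta)$, so replacing $\hat J_k^{-1}$ by $J_k^{-1}$ costs $O_*(\delta^2h^{-1/2})$. The pilot error $\Delta_k$ now cancels in (2). By (A1), the stated expansion holds with
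$$
\zeta_k=J_k^{-1}\sum_jJ_{kj}G_j^{-1}S_j .
$$

*The term $\zeta_k$.* By Lemma 1 and (A1), for every $A$ there is $C$ such that the following event has probability at least $1-n^{-A}$: each bin contains at most $Cnb$ visits, and each $B_k\times B_j$ contains at most $Cnb^2$ within-subject pairs.

Put $d_{kj}=\max(h,|u_k-u_j|)$. A pair contributing to $J_{kj}$ has $|u-v|\ge d_{kj}/2$. On this event, therefore, $\|J_{kj}\|\le Cb/(\ell d_{kj})$.

The matrices $J_{kj}$ are $\mathcal D$-measurable. Given $\mathcal D$, the vector $\zeta_k$ is thus a mean of $n$ independent centred terms. In these terms, $e_i(v)$ with $v\in B_j$ has a coefficient of norm at most $C/(\ell d_{kj})$. Hence
$$
E(\|\zeta_k\|^2\mid\mathcal D)\le\frac C{n^2}\sum_j\frac{nb}{\ell^2d_{kj}^2}\le\frac C{nh\ell^2}\le Cb^2 .
$$
Lemma 1, applied conditionally with $D=C/(\ell h)$, gives $\zeta_k=O_*\{(nh\ell)^{-1/2}\}$. ∎

For a fixed constant $C_1$, let $\Psi$ be the class of measurable functions on $T$ that are bounded by $C_1$ and vanish outside an interval of length $C_1h$. Let $\bar\psi$ be the function obtained by averaging $\psi$ over each bin. Put
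$$
V(\psi)=h^{-1}\sum_ka^{\top}\xi_k\int_{B_k}\psi .
$$
Since $\beta$ is Lipschitz, Lemma 2 gives
$$
h^{-1}\int_T\psi(\check\beta-\beta)=V(\psi)+\mathcal R(\psi),\qquad
\sup_{\psi\in\Psi}|\mathcal R(\psi)|=O_*\{(nh\ell)^{-1/2}\}. \tag{A6}
$$
For any nonrandom sequence $\psi\in\Psi$, its last assertion and Minkowski's inequality give
$$
\mathcal R(\psi)=O_p(b)=o_p\{(nh\ell)^{-1/2}\}. \tag{A7}
$$

**Lemma 3.** *Uniformly over nonrandom $\psi,\psi_1,\psi_2\in\Psi$,*
$$
nh\ell\,\mathrm{cov}\{V(\psi_1),V(\psi_2)\}=h^{-1}\int_T\bar\psi_1\bar\psi_2\,\sigma^2/\kappa+o(1). \tag{A8}
$$
*For each $A>0$, all large $n$ and $0<y\le A\log n$,*
$$
\mathrm{pr}\big[|V(\psi)|>\{2y\,\mathrm{var}\,V(\psi)\}^{1/2}+b\big]\le2e^{-y}+n^{-A}. \tag{A9}
$$
*In particular, $V(\psi)=O_*\{(nh)^{-1/2}\}$.*

*Proof.* For $u\in B_k$, set $c(u,z)=w_k(z)a^{\top}J_k^{-1}x$. Then $V(\psi)$ is the mean of $n$ independent copies of the centred variable
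$$
Y(\psi)=\frac1{h\ell}\sum_{u,v\in\mathcal V:\,|u-v|\ge h}\bar\psi(u)c(u,Z)\frac{e(u)-e(v)}{|u-v|}.
$$
Expand $h\ell\,E\{Y(\psi_1)Y(\psi_2)\}$ as a sum over two ordered pairs $(u,v)$ and $(u',v')$.

By (A2) and Condition 4, identical pairs contribute
$$
h^{-1}\int_T\bar\psi_1(u)\bar\psi_2(u)\,2\kappa(u)E\{c^2(u,Z)g(u,Z)\lambda(u,Z)\}\,du+o(1).
$$
By (A3) and $w_k=m/\lambda+o(1)$, we have $2\kappa E(c^2g\lambda)=\sigma^2/\kappa+o(1)$.

For other pairs, (A2) and the Cauchy–Schwarz inequality bound the conditional covariance of the two quotients by $C|u-v|^{-1/2}|u'-v'|^{-1/2}$ in modulus. If $u=u'$ and $v\ne v'$, integration against the bounded density $f_3$ gives a contribution $O(1/\ell)$.

If $u\ne u'$, the covariance bound is at most $C/h$, and there are at most $k_0^2$ choices of $(v,v')$. Integrating $(u,u')$ against $f_2$ gives at most $C(h\ell)^{-1}h^2h^{-1}=C/\ell$. This proves (A8).

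Finally,
$$
|Y(\psi)|\le C\{1+N(\tau)\}/(h^2\ell). \tag{A10}
$$
Lemma 1 and (A1) give (A9). The last assertion follows because $\mathrm{var}\,V(\psi)\le C/(nh\ell)$ and $\log n\asymp\ell$. ∎

We shall use the following discretization. Suppose that $\psi_t\in\Psi$ and $\|\psi_t-\psi_{t'}\|_\infty\le C|t-t'|/h$. Since $\max_k\|\xi_k\|=O_*(\delta)$,
$$
\sup_{|t-t'|\le1/n}|V(\psi_t)-V(\psi_{t'})|=O_*\{\delta/(nh)\}=O_*(b). \tag{A11}
$$

**Lemma 4.** *Let $W\ne0$ be Lipschitz with compact support, and put $V_t=V[W\{(\cdot-t)/h\}]$. Then in probability*
$$
(nh)^{1/2}\sup_{t\in T_0}|V_t|/\sigma(t)\to2^{1/2}\|W\|_2 .
$$

*Proof.* By (A8), $nh\ell\,\mathrm{var}\,V_t=\sigma^2(t)\|W\|_2^2+o(1)$ uniformly on $T_0$. Fix $\epsilon\in(0,1)$.

For the upper bound, take a grid of mesh $h/\ell$ and apply (A9) with $y=(1+\epsilon)\ell$ and $A=3$. Outside an event of probability $O(\ell h^\epsilon)$, the normalized maximum over this grid is at most $\{2(1+\epsilon)\}^{1/2}\|W\|_2+o(1)$.

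If $|t-t'|\le h/\ell$, then $\ell[W\{(\cdot-t)/h\}-W\{(\cdot-t')/h\}]$ belongs to $\Psi$. Hence $V_t-V_{t'}=O_*\{(nh)^{-1/2}/\ell\}$. Apply this to each point of a grid of mesh $1/n$ and its nearest point in the coarser grid. With (A11) and continuity of $\sigma$, this proves the upper bound.

For the lower bound, choose $M\asymp1/h$ points of $T_0$ whose bin-averaged kernels have disjoint supports. By (A8), the corresponding $V_t$ have pairwise correlations at most $\epsilon$ for large $n$.

We use Proposition 2.1 of Chernozhukov et al. (2017) in the following form. Suppose that independent copies of a centred $M$-vector have coordinates $U$ satisfying
$$
EU^2=1,\qquad E|U|^3\le B,\qquad EU^4\le B^2,\qquad E\exp(|U|/B)\le2 .
$$
Then the probabilities of rectangles under their normalized sum, and under the Gaussian vector with the same covariance, differ by at most $C\{B^2\log^7(Mn)/n\}^{1/6}$.

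By (A10), our standardized summands satisfy $|U|\le Ch^{-3/2}\ell^{-1/2}\{1+N(\tau)\}$. Splitting expectations according to whether $N(\tau)\le C\ell$ verifies the moment conditions with $B=Ch^{-3/2}\ell^{1/2}$. The approximation error tends to zero because $\ell^8/(nh^3)\to0$.

By Slepian's inequality, the Gaussian maximum stochastically dominates the maximum of $M$ standard normal variables with common correlation $\epsilon$. The latter is $\{2(1-\epsilon)\log M\}^{1/2}\{1+o_p(1)\}$. Since $\log M\sim\ell$ and $\epsilon$ is arbitrary, the lower bound follows. ∎

The next lemma is a compactly supported version of the optimal recovery duality used by Donoho (1994). We include a proof for completeness.

**Lemma 5.** *We have $0<\mathcal A_s<\infty$. For each $\epsilon>0$ there are functions $\phi$ and $W$, supported in some interval $[-r,r]$, with the following properties.*

*(i) $\|\phi\|_2\le1$, $[\phi]_s\le1$ and $\phi(0)\ge\mathcal A_s-\epsilon$.*

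*(ii) $W$ is Lipschitz. There is $c_W$ with $\|W\|_2+c_W\le\mathcal A_s+\epsilon$ such that $|\int Wf-f(0)|\le c_W[f]_s$ for all $f$ on $[-r,r]$ with $[f]_s<\infty$.*

*Proof.* For $r\ge1$, let $\mathcal A(r)$ be the supremum defining $\mathcal A_s$, taken over functions on $[-r,r]$. On each unit interval, an admissible function is within a constant of a Taylor polynomial of degree $q$, in the $C^q$ norm. By equivalence of norms on polynomials, the function and its first $q$ derivatives are bounded by a constant depending only on $s$. Thus $\mathcal A_s<\infty$, and positivity is clear. The Arzelà–Ascoli theorem and Fatou's lemma give $\mathcal A(r)\downarrow\mathcal A_s$.

For (i), multiply a nearly extremal function by a smooth cutoff $\chi(\cdot/r)$, with $0\le\chi\le1$ and $\chi(0)=1$. By Leibniz's rule and the derivative bounds, the product has seminorm at most $1+O(r^{-(s-q)})$. Divide by this bound and take $r$ large.

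For (ii), choose $r_0$ with $\mathcal A(r_0)\le\mathcal A_s+\epsilon/2$. On $[-r_0,r_0]$ we have $|f(0)|\le\mathcal A(r_0)\max(\|f\|_2,[f]_s)$. Apply the Hahn–Banach theorem to the diagonal of the product of the two seminormed spaces. This gives
$$
f(0)=\int W_0f+\mathcal L(f),\qquad |\mathcal L(f)|\le c'[f]_s,\qquad \|W_0\|_2+c'\le\mathcal A(r_0),
$$
with $W_0\in L^2[-r_0,r_0]$.

Convolve $W_0$, at scale $\eta$, with a smooth compactly supported kernel that has integral one and vanishing moments of orders $1,\ldots,q$. The result $W$ is Lipschitz and has bias constant $c'+O(\eta^s)$. Also $\|W\|_2\to\|W_0\|_2$ as $\eta\to0$. Take $\eta$ small. ∎

For the lower bounds we reveal $N(\tau)$ to the statistician, which can only help. The visits cut $[0,\tau]$ into cells. Write $\nabla_l$ for an increment over cell $l$. Under $P_\theta$, the cell counts are multinomial given $(Z,\mathcal V,N(\tau))$. For two such laws, with means $m^1$ and $m^2$, put
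$$
Q=\sum_l\frac{\{\nabla_l(m^2-m^1)\}^2}{\nabla_lm^1}.
$$
Since $\log(1+y)\le y$ and $\sum_l\nabla_l(m^2-m^1)=0$, the Kullback–Leibler divergence of the second law from the first, given $(Z,\mathcal V)$, is at most $Q$.

**Lemma 6.** *Let $\phi$ be continuously differentiable and supported in $[-r,r]$, and let $\gamma$ be a fixed vector. Suppose that $h\to0$, $\theta^1\to\theta^0$ in $C^1$, and*
$$
\theta^2=\theta^1+\alpha\gamma\phi\{(\cdot-t)/h\},\qquad t\in T_0,\quad\alpha=O(h^s).
$$
*The term of $Q$ for a cell with endpoints $u,v$ vanishes unless an endpoint lies in $I=[t-rh,t+rh]$. It is at most*
$$
C\alpha^2/\max(h,|u-v|). \tag{A12}
$$
*Under Condition 4, uniformly in $t$,*
$$
EQ\le\alpha^2h\ell\{\|\phi\|_2^2\,\gamma^{\top}J(t)\gamma+o(1)\}. \tag{A13}
$$

*Proof.* The difference $m^2-m^1$ vanishes outside $I$, is $O(|\alpha|)$, and has derivative $O(|\alpha|/h)$. Also $\nabla_lm^1\ge c|u-v|$. This gives (A12).

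The two end cells have length bounded away from zero whenever they contribute, so they add $O(\alpha^2h)$ to $EQ$. The expected number of other contributing cells of length at most $2rh$ is $O(h^2)$. These also add $O(\alpha^2h)$.

Each remaining contributing cell has exactly one endpoint in $I$. Bounding the sum over consecutive visits by the sum over all pairs, their contribution is at most
$$
E\int_I\int_{v\in T:\,|u-v|>2rh}\frac{\{m^2(u,Z)-m^1(u,Z)\}^2}{|m^1(v,Z)-m^1(u,Z)|}f_2(u,v\mid Z)\,dv\,du .
$$
With $m$ and $\lambda$ evaluated at $\theta^0$, the numerator is
$$
\alpha^2\phi^2\{(u-t)/h\}\big[\{m(t,Z)\gamma^{\top}X\}^2+o(1)\big].
$$
The integral over $v$ of the remaining factors is $2\ell\{g(t,Z)/\lambda(t,Z)+o(1)\}$. This proves (A13). ∎

## Appendix 2. Proofs of the theorems

### Proof of Theorem 1

Put
$$
\Omega(t)=h^{-1}\int_T(RR^{\top}K)\{(u-t)/h\}\,du,\qquad
\boldsymbol\psi_t(u)=\Omega^{-1}(t)(RK)\{(u-t)/h\}.
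$$
The normal equations in Step 3 give $H\hat{\boldsymbol\beta}(t)=h^{-1}\int_T\boldsymbol\psi_t\check\beta$.

For small $h$, the matrix $\Omega(t)$ dominates $\int_0^1RR^{\top}K$ or $\int_{-1}^0RR^{\top}K$. Both are positive definite. Each component of $\boldsymbol\psi_t$ therefore lies in $\Psi$, and is Lipschitz in $t$ and $u$ with constant $C/h$.

Apply Lemma 3 on a grid of mesh $1/n$, and then use (A11) and (A6). This gives
$$
\sup_{t\in T}\Big\|h^{-1}\int_T\boldsymbol\psi_t(\check\beta-\beta)\Big\|=O_*\{(nh)^{-1/2}\}.
$$
The smoother reproduces polynomials of degree at most $p$. On its support, $\beta$ differs from its Taylor polynomial of degree $q\le p$ by $O(h^s)$. For $j\le q$, component $j$ of $h^{-1}\int_T\boldsymbol\psi_t\beta$ is thus $h^j\beta^{(j)}(t)/j!+O(h^s)$. This proves (4).

For $t\in T_0$ and small $h$, $\Omega(t)=\Omega_1$. The first component of $\boldsymbol\psi_t$ is then $W\{(\cdot-t)/h\}$ for a fixed Lipschitz $W$ with $\|W\|_2^2=\nu_0$. If $nh^{2s+1}\to0$, both the bias and the remainder in (A6) are $o_p\{(nh)^{-1/2}\}$. Lemma 4 gives (5). ∎

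### Proof of Theorem 2

The first assertion follows from (A7), (A8) and the bias bound just obtained.

For the second, Taylor expansion gives
$$
h^{-1}\int_T\boldsymbol\psi_t\beta=H\boldsymbol\beta^*(t)+\Omega_1^{-1}\Gamma h^{p+1}\beta^{(p+1)}(t)/(p+1)!+o(h^{p+1}).
$$
The last term is $o\{(nh\ell)^{-1/2}\}$ by the bandwidth assumption. By (A7), it remains to treat $(nh\ell)^{1/2}V(\boldsymbol\psi_t)$, with $V$ applied componentwise.

By (A8), its covariance tends to $\sigma^2(t)\Omega_1^{-1}\Omega_2\Omega_1^{-1}$, which is positive definite. As in Lemma 4, the standardized summands of any fixed nonzero linear combination have third absolute moment at most $Ch^{-3/2}\ell^{1/2}=o(n^{1/2})$. Lyapunov's theorem and the Cramér–Wold device complete the proof. ∎

### Proof of Corollary 1

The set $\mathcal H$ has $O(\log n)$ elements. By (A3) and (A5), almost surely
$$
\hat\sigma_h^2(t)=\sigma^2(t)/\kappa(t)+o(1)
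$$
uniformly in $t\in T$ and $h\in\mathcal H$. Hence, eventually, $c_1(nh)^{-1/2}\le\Lambda(h)\le C(nh)^{-1/2}$ on $\mathcal H$, for some $c_1>0$.

By (A8) and $\int\bar\psi_t^2\le\int\psi_t^2$,
$$
nh\ell\,\mathrm{var}\,V(\psi_t)\le\nu_h\sup_T(\sigma^2/\kappa)+o(1).
$$
Apply (A9) with $A=5$ and $y=5\log n$, for all $h\in\mathcal H$ and all $t$ in a grid of mesh $1/n$. The total failure probability is summable in $n$. Since $10^{1/2}<4$, equations (A6) and (A11) show that almost surely, for all large $n$,
$$
\sup_T|\hat\beta_h-\beta|\le\Lambda(h)+C_2h^s\qquad(h\in\mathcal H).
$$

Let $h_*$ be the largest element of $\mathcal H$ with $C_2h^s\le c_1(nh)^{-1/2}$. Since $1<s\le p+1$, it exists for large $n$, and $h_*\asymp n^{-1/(2s+1)}$. For every $h\le h_*$ the error is at most $2\Lambda(h)$, so $\hat h\ge h_*$. The selection rule then gives
$$
\sup_T|\hat\beta_{\hat h}-\beta|\le2\Lambda(\hat h)+4\Lambda(h_*)\le C(nh_*)^{-1/2}. \qquad ∎
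$$

### Proof of Theorem 3

Write $\beta^0=a^{\top}\theta^0$. For both parts of (6), take $h=\{2\sigma_*^2/(nL^2)\}^{1/(2s+1)}$. This bandwidth satisfies (3), and
$$
Lh^s=\{2\sigma_*^2/(nh)\}^{1/2},\qquad\rho_n=\mathcal A_sLh^s .
$$
Fix a small $\epsilon>0$, and take $\phi$, $W$ and $r$ from Lemma 5.

*Upper bound in (6).* For $t\in T_0$, define
$$
\bar\beta(t)=\beta^0(t)+h^{-1}\int_TW\{(u-t)/h\}\{\check\beta(u)-\beta^0(u)\}\,du .
$$
Apply Lemma 5(ii) to $\beta-\beta^0$, after rescaling. Apply (A6) and Lemma 4 to $\check\beta-\beta$. Along every sequence of laws from $\mathcal P_n$,
$$
\sup_{T_0}|\bar\beta-\beta|\le\{c_W+\|W\|_2+o_p(1)\}Lh^s\le\{\mathcal A_s+\epsilon+o_p(1)\}Lh^s .
$$
For $c>1$, it suffices to choose $\epsilon<(c-1)\mathcal A_s$.

*Lower bound in (6).* We attach random signs to many small perturbations and show that the signs cannot all be recovered. The argument has four steps.

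*Step 1: the perturbations.* Let $t_*$ maximize $\sigma$ on $T_0$, and put $\gamma=J^{-1}(t_*)a/\sigma_*^2$. Then $a^{\top}\gamma=1$ and $\gamma^{\top}J(t_*)\gamma=\sigma_*^{-2}$. Choose a nondegenerate subinterval of $T_0$ on which $\gamma^{\top}J(t)\gamma\le(1+\epsilon)\sigma_*^{-2}$. Place in it $M\asymp(h\ell^2)^{-1}$ points $t_j$ at spacing $h\ell^2$.

With $\alpha=(1-\epsilon)Lh^s$, define
$$
\theta^\omega=\theta^0+\alpha\gamma\sum_{j=1}^M\omega_j\phi\{(\cdot-t_j)/h\},\qquad\omega\in\{-1,1\}^M .
$$
The $C^1$ distance from $\theta^0$ is $O(h^{s-1})$. Each summand of $a^{\top}(\theta^\omega-\theta^0)$ has seminorm at most $L$, and is supported in $I_j=[t_j-rh,t_j+rh]$. Points in different $I_j$ are at least $h\ell^2/2$ apart, while the $q$th derivative of the sum is $O(h^{s-q})$. Hence $\theta^\omega\in\Theta_n$ for large $n$.

Give $\omega$ the uniform prior. An estimator with uniform error less than $\alpha\phi(0)$ recovers $\omega$ from the signs of $\bar\beta(t_j)-\beta^0(t_j)$. If $c<1$, then $\alpha\phi(0)>c\rho_n$ for small $\epsilon$. It is therefore enough to show that every rule recovers $\omega$ with probability tending to zero.

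We may replace $n$ by a Poisson sample size with mean $n'=n+n^{2/3}$, because such a sample contains $n$ subjects with probability tending to one. Divide the subjects into groups:

- $\Pi_j$ contains those whose visits meet $I_j$ and no other $I_i$;
- $\Pi_*$ contains those whose visits meet at least two of the intervals;
- $\Pi_0$ contains the rest.

Given $\omega$, the data in these groups form independent Poisson processes whose total intensities do not depend on $\omega$. The law of $\Pi_0$ does not depend on $\omega$. The law of $\Pi_j$ depends only on $\omega_j$; call it $P_j^{\pm}$.

*Step 2: overlap of $P_j^+$ and $P_j^-$.* Compare either law with the law of $\Pi_j$ under $\theta^0$. Let $m^0$ and $m^\pm$ be the corresponding means. One subject has log-likelihood ratio
$$
\mathcal L=\sum_l\nabla_lN\,\log(1+\varrho_l),\qquad
\varrho_l=\frac{\nabla_l(m^\pm-m^0)}{\nabla_lm^0}=O(h^{s-1}).
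$$
Under $\theta^0$, the identity $\sum_l\varrho_l\nabla_lm^0=0$ gives
$$
E(\mathcal L\mid Z,\mathcal V)=-\{1/2+o(1)\}Q .
$$
Writing $\mathcal L$ as a sum over the $N(\tau)$ events and using the Cauchy–Schwarz inequality gives $E(\mathcal L^2\mid Z,\mathcal V)\le CQ$.

Since $n\alpha^2h=2(1-\epsilon)^2\sigma_*^2$, inequality (A13) yields, for large $n$,
$$
\{1/2+o(1)\}n'EQ\le\{(1-\epsilon)^2(1+\epsilon)+o(1)\}\ell\le(1-\epsilon)\ell .
$$
The log-likelihood ratios $\mathcal L_j^\pm$ of the whole group are compound Poisson sums. Their means are at least $-(1-\epsilon)\ell$, and their variances are $O(\ell)$. By Chebyshev's inequality, both exceed $-(1-\epsilon/2)\ell$ with probability tending to one, uniformly in $j$. Therefore
$$
\int\min(dP_j^+,dP_j^-)=E_{\theta^0}\min\{\exp(\mathcal L_j^+),\exp(\mathcal L_j^-)\}\ge\pi_n,\qquad \pi_n=\tfrac12h^{1-\epsilon/2}. \tag{A14}
$$
Note that $M\pi_n\to\infty$.

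*Step 3: the information in $\Pi_*$.* Change one sign $\omega_j$, and let $Q$ refer to the two resulting laws. A nonzero term of $Q$ has an endpoint $u\in I_j$. A subject in $\Pi_*$ also has a visit in $I'=\bigcup_{i\ne j}I_i$, a set of length $O(\ell^{-2})$. We apply (A12) in three cases.

- If the other endpoint is $0$ or $\tau$, boundedness of $f_2$ gives an expected contribution $O(\alpha^2h\ell^{-2})$.
- If it is a visit in $I'$, the contribution is at most $C\alpha^2h\sum_{i\ne j}(|i-j|\ell^2)^{-1}=O(\alpha^2h/\ell)$.
- Otherwise a third visit lies in $I'$. Boundedness of $f_3$ gives $O(\alpha^2h\ell\cdot\ell^{-2})$.

The Kullback–Leibler divergence between the two laws of $\Pi_*$ is thus $O(n'\alpha^2h/\ell)=O(1/\ell)$. By Pinsker's inequality, their total variation distance is $O(\ell^{-1/2})$, uniformly in $j$ and $\omega$.

*Step 4: failure of recovery.* By (A14), there are probability measures $F_j$ and $F_j^\pm$ such that
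$$
P_j^\pm=\pi_nF_j+(1-\pi_n)F_j^\pm .
$$
Generate the groups $\Pi_j$ from these mixtures, using independent coins that are also independent of $(\omega,\Pi_*)$. Call $j$ erased if $F_j$ is selected.

Fix an integer $k$. Since $M\pi_n\to\infty$, at least $k$ indices are erased with probability tending to one. On that event, condition on the coins and on all signs except those of the first $k$ erased indices. These $k$ signs are uniformly distributed, and only the law of $\Pi_*$ depends on them. By Step 3, the $2^k$ possible laws of the data are within $O(k\ell^{-1/2})$ of one another in total variation.

Any rule therefore recovers $\omega$ with probability at most $2^{-k}+o(1)$. Letting $k\to\infty$ proves (6).

*Proof of (7).* Take $h=(n\log n)^{-1/(2s+1)}$, $\gamma=a/\|a\|^2$ and $\alpha=c'h^s$ with $c'\le L$. Compare $\theta^0$ with $\theta^0+\alpha\gamma\phi\{(\cdot-t)/h\}$, where $\phi(0)>0$. By (A13), the divergence for $n$ subjects is at most $Cc'^2$. For small $c'$, the total variation distance is at most $1/2$. The two values of $\beta(t)$ differ by $\alpha\phi(0)$. Under one of the two laws, any estimator therefore errs by at least $\alpha\phi(0)/2$ with probability at least $1/4$.

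*Proof of (8).* With separated visits, (A12) and boundedness of $f_1$ give $EQ\le C\alpha^2h$. Take $h=(\log n/n)^{1/(2s+1)}$, with $\gamma$ and $\alpha$ defined as for (7). Consider $M\asymp1/h$ alternatives, each consisting of a single perturbation, with disjoint supports in $T_0$.

Their target functions are at least $\alpha\phi(0)$ apart in supremum norm. For $n$ subjects, each has divergence at most $Cc'^2\log n$ from the law under $\theta^0$. This is at most $(\log M)/4$ for small $c'$. By Fano's inequality, every rule for identifying the alternative has maximal error probability at least $3/4-\log2/\log M$. This proves (8). ∎
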